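\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Horizon-Free Certainty Equivalence Result in Team-Optimal Control of Cost-Coupled Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $n$ Markov decision processes with finite state and action spaces and independent noises is considered. The processes are coupled through a bounded cost that is Lipschitz in the empirical distribution of their states. It is shown that a fully decentralized randomized strategy, which does not depend on $n$, loses $\mathcal{O}(\log n/\sqrt n)$ per step against the best centralized strategy. For normalized costs, the constant depends only on the number of local states. It is independent of the horizon, the number of actions and the transition probabilities, which may vary arbitrarily in time. No ergodicity, convexity or discounting is assumed, and the rate is optimal up to the logarithm. If the transition probabilities also depend on the mean-field, the bound holds with an extra factor determined by the sum of their Lipschitz constants. The main step is a tracking theorem: under any centralized control, the empirical trajectory of the team is close, on time average, to the law of a single agent under one Markov policy chosen in hindsight.
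\end{abstract}

\section{Introduction}
\subsection{Motivation}
In applications such as demand response~\cite{meyn}, many devices with separate dynamics are operated for a very long time in order to shape their aggregate behavior. The dynamic program of mean-field teams~\cite{AM} solves such problems when the empirical distribution of states, called the mean-field, is shared at every step. Arabneydi and Aghdam~\cite{AA} showed that on a fixed horizon $T$ this communication is worth only $\mathcal{O}(1/\sqrt n)$: the agents may act as if the mean-field followed its deterministic limit. Their proof accumulates a sampling error of order $1/\sqrt n$ at every step. The resulting bound on the loss \emph{per step} grows as a power of $T$, even when the dynamics are not coupled. It therefore does not say whether a given team can do without communication in the long run.

Related guarantees are known on a fixed horizon~\cite{GG,cecchin} and for discounted costs~\cite{mondal,MP,SSY}, but they are not uniform in the horizon or the discount factor. For diffusions, the gap between centralized and decentralized control is bounded in~\cite{JL} under convexity, and optimal convergence rates on a fixed horizon are obtained in~\cite{munoz} by constructing a flow that shadows the empirical measure. The average cost criterion is treated in~\cite{bauerle} under ergodicity assumptions, and in~\cite{BK} under minorization or contraction conditions.

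Without such conditions there is a real obstacle. A controller that observes the mean-field can wait for an exponentially rare fluctuation and then lock it in. An infinite population that replays the same control laws ends up somewhere else. In fact, for the deterministic homogeneous laws used in~\cite{AA}, the loss per step can stay bounded away from zero for arbitrarily large $n$ (Remark~\ref{rem:det}).

In this paper, it is shown that private randomization removes the obstacle. Let the agents have $d$ local states and uncoupled dynamics, and let their costs take values in $[0,1]$ and be $1$-Lipschitz in the mean-field. Then the loss per step of the certainty-equivalent strategy is at most
\begin{equation}\label{eq:eps}
\epsilon(n,T):=\frac{\min\{C_d\log(2n),\ C\sqrt d\,\log(2T)\}}{\sqrt n},
\end{equation}
where $C$ is an absolute constant and $C_d$ depends only on $d$. The first term of the minimum is the main result. To the best of our knowledge, no earlier bound for nonconvex costs is uniform over all horizons and all transition probabilities. For coupled dynamics the bound is multiplied by $(1+\Lambda)e^\Lambda$, where $\Lambda$ is the sum over time of the Lipschitz constants of the dynamics. In that case it is horizon-free only as long as $\Lambda$ stays bounded.

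The proof is an induction on the number of states that the population occupies. On any time interval, the average motion of the agents either mixes or splits into two parts with bounded traffic between them. In the first case the horizon can be cut, and in the second case the population can be split. This dichotomy is a quantitative form of Sonin's decomposition-separation theorem, and Lemma~\ref{lem:barrier} is a finite version of his theorem on barriers of martingales~\cite{sonin}. The bias caused by hindsight is measured by mutual information, as in~\cite{RZ}, and this is combined with chaining, as in~\cite{AAV}. The versions of these tools that are needed here are proved below.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} contains the results. Section~\ref{sec:conc} concludes, and the three longer proofs are in the Appendix.

\subsection{Notation}
The set $\{1,\ldots,k\}$ is written $\mathbb N_k$, and $\Delta(\X)$ is the set of probability vectors on $\X$. Its subset of empirical distributions of $n$ points is $\mathcal M_n$. The $\ell^1$ norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. The inner product is $\ip{\cdot}{\cdot}$; for two sequences it includes the sum over time. For a kernel $P$, $Pf(x,u):=\sum_yP(y|x,u)f(y)$.

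Entropy $H$, mutual information $I$ and relative entropy $\KL$ are in nats. The binary entropy function is $\mathsf h$, and $\mathsf h(p)\le2\sqrt p$. Time intervals $[a,b]$ have integer endpoints, and a \emph{step} is an interval $[t,t+1]$. Consecutive pieces of a partition of an interval share an endpoint. The constants $C$ (absolute) and $C_d$ (depending only on $d$) may change from line to line.

\section{Problem Formulation}\label{sec:problem}
Agent $i\in\mathbb N_n$ has state $x^i_t\in\X$ and action $u^i_t\in\U$ at time $t\in\mathbb N_T$. Both sets are finite, and $d:=|\X|\ge2$. Define
\begin{equation}
\mu_t(x,u):=\frac1n\sum_{i=1}^n\one(x^i_t=x,u^i_t=u),\qquad m_t(x):=\sum_u\mu_t(x,u).
\end{equation}
The initial states are i.i.d.\ with law $z_1$. Let $\mathcal F_t$ be the history of all states and actions up to and including time $t$. Given $\mathcal F_t$, the next states are independent, and $x^i_{t+1}$ has law $P_t(\cdot|x^i_t,u^i_t,m_t)$. The team is \emph{cost-coupled} if $P_t$ does not depend on $m_t$. The performance of a strategy $\mathbf g$ is
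\begin{equation}
J(\mathbf g):=\E^{\mathbf g}\Big[\sum_{t=1}^T\frac1n\sum_{i=1}^n\ell_t(x^i_t,u^i_t,m_t)\Big].
\end{equation}

A \emph{centralized} strategy selects all actions as a possibly randomized function of the joint history. Let $J^\ast$ be the least cost of such a strategy. It is a lower bound on the cost under mean-field sharing, where $u^i_t$ depends on $(x^i_t,m_t)$. At the other extreme is
\begin{equation}\label{eq:dec}
\textbf{Fully decentralized structure:}\qquad u^i_t\sim\gamma_t(\cdot|x^i_t),
\end{equation}
where $\gamma=(\gamma_t)$ is fixed in advance and the agents randomize independently.

\begin{Problem}\label{prob}
Find a strategy of the form~\eqref{eq:dec} whose loss per step, $(J(\gamma)-J^\ast)/T$, tends to zero as $n\to\infty$, uniformly in $T$ and in the transition probabilities of the cost-coupled team.
\end{Problem}

\section{Main Results}\label{sec:main}
The only assumption is the following.

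\begin{Assumption}\label{as}
There are $K^1_t,K^2_t\ge0$ such that, for all $x\in\X$, $u\in\U$ and $z,z'\in\Delta(\X)$, one has $0\le\ell_t(x,u,z)\le K^2_t$ and
\begin{equation}
\|P_t(\cdot|x,u,z)-P_t(\cdot|x,u,z')\|\le K^1_t\|z-z'\|,\qquad
|\ell_t(x,u,z)-\ell_t(x,u,z')|\le K^2_t\|z-z'\|.
\end{equation}
\end{Assumption}

Put $\Lambda:=\sum_tK^1_t$ and $K:=\sum_tK^2_t$. A cost-coupled team has $\Lambda=0$. Up to and including Theorem~\ref{thm:track}, the kernels $P_t(\cdot|x,u)$ do not depend on the mean-field.

A \emph{flow} on $[a,b]$ from a vector $\zeta_a\ge0$ on $\X$ is a sequence of vectors $\nu_t\ge0$ on $\X\times\U$, $a\le t<b$, such that
\begin{equation}
\sum_u\nu_t(\cdot,u)=\zeta_t,\qquad \zeta_{t+1}=\sum_{x,u}\nu_t(x,u)P_t(\cdot|x,u).
\end{equation}
By convention, $\nu_b:=\zeta_b$. A flow is the evolution of $\zeta_a$ under the Markov policy $\nu_t(x,u)/\zeta_t(x)$. The aim is to approximate $(\mu_t)$ by a flow. The induction requires a wider class of approximation problems, closed under conditioning and under passing to a subpopulation.

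\begin{Definition}
A \emph{toll} is a sequence of functions $c_t\ge0$ on $\X\times\U$ with $\min_uc_t(x,u)=0$ for all $x$ and $t$. A \emph{tracking problem} $\I$ consists of:
\begin{itemize}
\item an interval $[a,b]$, $a<b$, with weights $w_a,\ldots,w_b\ge0$ of sum $W$ and a toll $(c_t)_{a\le t<b}$;
\item a finite probability space carrying a path $(x_a,u_a,\ldots,u_{b-1},x_b)$, an event $A$ and a random variable $\omega$.
\end{itemize}
Write $\E_A[\,\cdot\,]:=\E[\one_A\,\cdot\,]$ and
\begin{equation}
\mu_t(x,u):=\PP(A,x_t=x,u_t=u\,|\,\omega),\qquad m_t(x):=\PP(A,x_t=x\,|\,\omega),
\end{equation}
with $\mu_b:=m_b$ and $c_b:=0$. The \emph{mean toll} is $\bar c:=\E\ip{c}{\mu}$. The \emph{width} of $\I$ is the largest size of the support $\X_t$ of $\bar m_t:=\E m_t$. The \emph{gap} is
\begin{equation}\label{eq:gap}
G(\I):=\E\min_{\nu}\Big[\sum_{t=a}^bw_t\|\nu_t-\mu_t\|+\ip{c}{\nu-\mu}\Big],
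\end{equation}
where the minimum is over flows from $m_a$.
\end{Definition}

A flow that pays no toll shows that
\begin{equation}\label{eq:trivial}
G(\I)\le2W\,\PP(A).
\end{equation}
In the \emph{team problem}, $\omega$ is the joint history of the team under a given centralized strategy, the path is that of an agent drawn uniformly and independently of $\omega$, and $A$ is the sure event. Then $\mu_t$ and $m_t$ are the empirical distributions.

In a general tracking problem, the path need not follow the kernels $P_t$. For a function $Y$ of $\omega$, its deviation from them is measured by
\begin{equation}\label{eq:defect}
D(Y):=\E_A\sum_{t=a}^{b-1}\KL\big(\PP(x_{t+1}=\cdot\,|\,A,x_{a:t},u_{a:t},Y)\,\big\|\,P_t(\cdot|x_t,u_t)\big),\qquad
\alpha(\I):=\max_Y\Big[D(Y)-\frac{H(Y)}n\Big].
\end{equation}
The number $\alpha=\alpha(\I)\ge0$ is called the \emph{defect}. It does not depend on the weights or the toll.

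\begin{Lemma}\label{lem:info}
(i) The team problem has defect zero.

(ii) Let $Y$ be a function of $\omega$, and partition $[a,b]$ into pieces. Let $\alpha_{k,y}$ be the defect of the restriction of $\I$ to piece $k$, under $\PP(\cdot|Y=y)$. Then $\sum_k\E\,\alpha_{k,Y}\le\alpha+H(Y)/n$.

(iii) Let $F\subset A$ be an event and $S\subset\X$. Replacing $A$ by $(A\setminus F)\cap\{x_a\in S\}$ increases the defect by at most $\mathsf h(\PP(F))$.
\end{Lemma}

\begin{proof}
Conditioning on an additional variable in~\eqref{eq:defect} increases each term by a conditional mutual information, which is nonnegative.

(i) Conditioning also on $\mathcal F_t$ and on the index of the agent gives
\begin{equation*}
D(Y)\le\frac1n\sum_t\sum_iI(x^i_{t+1};Y|\mathcal F_t)
\overset{(a)}{\le}\frac1n\sum_tI(x^1_{t+1},\ldots,x^n_{t+1};Y|\mathcal F_t)
\overset{(b)}{\le}\frac{H(Y)}n,
\end{equation*}
where $(a)$ holds because the next states are independent given $\mathcal F_t$, and $(b)$ is the chain rule.

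(ii) Let $Y_{k,y}$ attain $\alpha_{k,y}$, and put $Y':=(Y,(Y_{k,Y})_k)$. Then $H(Y')\le H(Y)+\sum_kH(Y_{k,Y}|Y)$, while
\begin{equation*}
D(Y')\ge\sum_k\big[\E\,\alpha_{k,Y}+H(Y_{k,Y}|Y)/n\big].
\end{equation*}
The claim follows from $D(Y')\le\alpha+H(Y')/n$.

(iii) Condition also on $\one_F$ in~\eqref{eq:defect}. By the chain rule, this adds at most $\PP(A)H(\one_F|A)\le\mathsf h(\PP(F))$ to $D(Y)$. Since $x_a$ is among the conditioning variables, the new value of $D(Y)$ is the part of the resulting expectation that comes from the smaller event. The rest is nonnegative.
\end{proof}

For functions $g_t$ on $\X$, which may depend on $\omega$, define
\begin{equation}
M(g):=\E_A\sum_{t=a}^{b-1}\big[g_{t+1}(x_{t+1})-P_tg_{t+1}(x_t,u_t)\big].
\end{equation}
The next lemma bounds this sum without reference to the number of its terms.

\begin{Lemma}\label{lem:tilt}
Let $Y$ be a function of $\omega$. Let $g_t:\X\to[0,B]$ and $e_t:\X\times\U\to[0,\infty)$ be determined by $Y$ and satisfy $g_t\le e_t+P_tg_{t+1}$. Let $\hat P_t(\cdot|x,u)$ be the law of $x_{t+1}$ given $A$, $Y$ and $(x_t,u_t)=(x,u)$. Then, for every $\kappa\in(0,1]$,
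\begin{equation}\label{eq:tilt}
|M(g)|\le\tau(g):=\E_A\sum_t\big|(\hat P_t-P_t)g_{t+1}(x_t,u_t)\big|
\le\kappa\,\E_A\Big[g_b(x_b)+\sum_te_t(x_t,u_t)\Big]+\frac{10B\,D(Y)}\kappa .
\end{equation}
\end{Lemma}

\begin{proof}
The first inequality follows by conditioning. For probability vectors $p,\hat p$, one has
\begin{equation*}
|p-\hat p|\le2\sqrt{\hat p}\,\big|\sqrt p-\sqrt{\hat p}\big|+\big(\sqrt p-\sqrt{\hat p}\big)^2,\qquad
\sum_x\big(\sqrt{p(x)}-\sqrt{\hat p(x)}\big)^2\le\KL(\hat p\|p).
\end{equation*}
Centering a function $f:\X\to[0,B]$ at its $\hat p$-mean therefore gives
\begin{equation*}
|\ip{f}{\hat p-p}|\le2\sqrt{\KL(\hat p\|p)\,\mathrm{Var}_{\hat p}f}+B\,\KL(\hat p\|p).
\end{equation*}
By the Cauchy--Schwarz inequality, $\tau\le2\sqrt{D(Y)\Sigma}+B\,D(Y)$, where $\Sigma:=\E_A\sum_t\mathrm{Var}_{\hat P_t}g_{t+1}$. Let $E$ be the expectation on the right-hand side of~\eqref{eq:tilt}. Telescoping and the hypothesis on $g$ yield
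\begin{equation*}
\Sigma=\E_A\Big[g_b^2-g_a^2+\sum_t\big(g_t^2-(\hat P_tg_{t+1})^2\big)\Big]\le2B(E+\tau).
\end{equation*}
Hence $\tau\le\frac\kappa2(E+\tau)+5B\,D(Y)/\kappa$, which implies~\eqref{eq:tilt}.
\end{proof}

The gap has a dual form. A \emph{reward} is a sequence $r$ with $\|r_t\|_\infty\le w_t$, where $r_t$ is a function on $\X\times\U$ for $t<b$ and on $\X$ for $t=b$. Define the single-agent dynamic program
\begin{equation}\label{eq:dp}
V^r_b:=r_b,\qquad V^r_t(x):=\max_u\big(r_t-c_t+P_tV^r_{t+1}\big)(x,u),\qquad
c^r_t:=V^r_t-P_tV^r_{t+1}-r_t+c_t .
\end{equation}
Since $c$ is a toll, $\|V^r_t\|_\infty\le\sum_{s\ge t}w_s\le W$. Moreover, $c^r$ is again a toll.

The maximum of $\ip{r-c}{\nu}$ over flows from $m_a$ is $\ip{V^r_a}{m_a}$. The minimax theorem and telescoping thus show that, for every reward $r$ depending on $\omega$,
\begin{equation}\label{eq:dual}
\E\big[\ip{r-c}{\mu}-\ip{V^r_a}{m_a}\big]=M(V^r)-\E\ip{c^r}{\mu}\le G(\I),
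\end{equation}
with equality for some $r=r(\omega)$, which is called \emph{optimal}. The identity in~\eqref{eq:dual} also gives
\begin{equation}\label{eq:newtoll}
\E\ip{c^r}{\mu}\le2W+\bar c+M(V^r).
\end{equation}

The next lemma cuts a problem into pieces. The effect of a piece on the distant future is recorded in a new toll.

\begin{Lemma}\label{lem:cut}
(i) If $[a,b]$ is a step and $\kappa\in(0,1]$, then $G(\I)\le20w_b\big(\kappa+(\alpha+d/n)/\kappa\big)$.

(ii) Let $L\ge1$ be an integer and $0<\kappa\le1/(4L)$. For a suitable absolute constant $C$, put
\begin{equation}
\rho:=C\Big[\kappa L(W+\bar c)+\frac W\kappa\Big(\alpha+\frac{dL}n\Big)\Big].
\end{equation}
There are a function $Y$ of $\omega$ with $H(Y)\le6d2^L$ and a toll $c^Y$ determined by $Y$ with $\E\ip{c^Y}{\mu}\le2W+\bar c+\rho$, such that for every partition of $[a,b]$,
\begin{equation}
G(\I)\le\rho+\sum_k\E\,G(\I_{k,Y}).
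\end{equation}
Here $\I_{k,y}$ is the restriction to piece $k$ under $\PP(\cdot|Y=y)$, with toll $c^y$, weight $2^{1-L}W$ at the right endpoint, and weights $2w_t$ elsewhere.
\end{Lemma}

\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

The next two lemmas give the dichotomy between splitting and mixing.

\begin{Lemma}\label{lem:barrier}
There is $\Phi_d\ge1$, depending only on $d$, with the following property. Let $(h_t)$ be a martingale of finite length with values in $[-1,1]$, such that each $h_t$ takes at most $d$ values. Every open real interval of length one contains numbers $\xi_t$ such that
\begin{equation}
\sum_t\PP\big(\one(h_t>\xi_t)\ne\one(h_{t+1}>\xi_{t+1})\big)\le\Phi_d .
\end{equation}
\end{Lemma}

\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

\begin{Definition}
An interval $[s,s']\subset[a,b]$ is \emph{separable} if there are nonempty proper subsets $S_t$ of $\X_t$, $s\le t\le s'$, such that the \emph{crossing probabilities} $\PP\big(A,\ \one_{S_t}(x_t)\ne\one_{S_{t+1}}(x_{t+1})\big)$, $s\le t<s'$, have sum at most $\Phi_d$.
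\end{Definition}

Suppose $\PP(A)>0$. Let $Q_t(y|x):=\PP(x_{t+1}=y|A,x_t=x)$ for $x\in\X_t$, and $Q_{s,s'}:=Q_s\cdots Q_{s'-1}$. For a function $f$ on $\X$, define its average and its spread by
\begin{equation}
\av_t(f):=\ip{f}{\bar m_t}/\PP(A),\qquad o_t(f):=\ip{|f-\av_t(f)|}{\bar m_t}.
\end{equation}

\begin{Lemma}\label{lem:mix}
If $[s,s']$ is not separable, then $o_s(Q_{s,s'}f)\le\frac12o_{s'}(f)$ for every $f$.
\end{Lemma}

\begin{proof}
Assume without loss of generality that $\av_{s'}(f)=0$, so that $\av_s(Q_{s,s'}f)=0$. Let $(\tilde x_t)$ be the Markov chain with kernels $Q_t$ and marginals $\bar m_t/\PP(A)$. Let $\varphi$ be the sign of $Q_{s,s'}f$, and put $h_t(x):=\E[\varphi(\tilde x_s)|\tilde x_t=x]$. For every constant $\theta$,
\begin{equation*}
o_s(Q_{s,s'}f)=\ip{(h_{s'}-\theta)f}{\bar m_{s'}}.
\end{equation*}
It therefore suffices to show that $\max h_{s'}-\min h_{s'}\le1$ on $\X_{s'}$.

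Suppose not. The sequence $h_t(\tilde x_t)$ is a martingale in reversed time. Apply Lemma~\ref{lem:barrier} with an interval between $\min h_{s'}$ and $\max h_{s'}$, and set $S_t:=\{x\in\X_t:h_t(x)>\xi_t\}$. Each value of $h_{s'}$ is an average of values of $h_t$, so $S_t$ is nonempty and proper. The pair $(\tilde x_t,\tilde x_{t+1})$ has the law of $(x_t,x_{t+1})$ given $A$. Hence $[s,s']$ is separable, a contradiction.
\end{proof}

\begin{Lemma}\label{lem:main}
Every tracking problem satisfies $G(\I)\le C_d\Psi(\I)$, where
\begin{equation}
\Psi(\I):=\frac{\log(2n)}{\sqrt n}\,(W+\bar c)+\sqrt n\,W\alpha .
\end{equation}
\end{Lemma}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{Theorem}\label{thm:track}
Let the kernels $P_t$ not depend on the mean-field. For every centralized strategy, every $T$ and all deterministic weights $w_t\ge0$,
\begin{equation}
\E\min_\nu\sum_{t=1}^Tw_t\|\nu_t-\mu_t\|\le\epsilon(n,T)\sum_{t=1}^Tw_t ,
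\end{equation}
where the minimum is over flows from $m_1$ and $\epsilon(n,T)$ has the form~\eqref{eq:eps}.
\end{Theorem}

\begin{proof}
The left-hand side is the gap of the team problem on $[1,T+1]$ with $w_{T+1}=0$ and $c=0$. Its defect is zero, so Lemma~\ref{lem:main} gives the first bound in~\eqref{eq:eps}.

For the second bound, take $\kappa=\sqrt{d/n}$ and $L=\lceil\log_2(2T)\rceil$. If $\kappa>1/(4L)$, use~\eqref{eq:trivial}. Otherwise, apply Lemma~\ref{lem:cut}(ii) to the partition into $T$ steps. Then $\rho\le C\kappa LW$, and each step has endpoint weight at most $W/T$. By Lemma~\ref{lem:info}(ii), the mean defects of the steps sum to at most $24dT/n$. By Lemma~\ref{lem:cut}(i), their mean gaps sum to at most $C\kappa W$.
\end{proof}

We now return to the model of Section~\ref{sec:problem}. For $\gamma$ as in~\eqref{eq:dec}, define the deterministic problem
\begin{equation}\label{eq:fluid}
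z_{t+1}=\sum_{x,u}z_t(x)\gamma_t(u|x)P_t(\cdot|x,u,z_t),\qquad
\hat J(\gamma):=\sum_{t=1}^T\sum_{x,u}z_t(x)\gamma_t(u|x)\ell_t(x,u,z_t).
\end{equation}
It does not involve $n$. Let $\hat V:=\min_\gamma\hat J(\gamma)$, which is attained by compactness.

\begin{Theorem}\label{thm:ce}
Let Assumption~\ref{as} hold. For every $\gamma$,
\begin{equation}\label{eq:two}
|J(\gamma)-\hat J(\gamma)|\le2e^\Lambda K\sqrt{d/n},\qquad
\hat V-J^\ast\le(1+\Lambda)e^\Lambda K\,\epsilon(n,T).
\end{equation}
Consequently, after enlarging the constants in~\eqref{eq:eps}, every minimizer $\gamma^\ast$ of~\eqref{eq:fluid} satisfies
\begin{equation}
0\le J(\gamma^\ast)-J^\ast\le(1+\Lambda)e^\Lambda K\,\epsilon(n,T).
\end{equation}
In particular, for a cost-coupled team with $K^2_t\le1$, strategy $\gamma^\ast$ solves Problem~\ref{prob}, with a loss per step of at most $C_d\log(2n)/\sqrt n$.
\end{Theorem}

\begin{proof}
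\textbf{Step 1:} The first inequality follows from a standard coupling. Let $\tilde x^i_t$ be independent agents that use $\gamma$ and the kernels $P_t(\cdot|x,u,z_t)$. Their empirical distribution is within $\sqrt{d/n}$ of $z_t$ in mean. Couple agent $i$ with $\tilde x^i$, using equal actions and maximally coupled transitions until the two first differ. Let $p_t$ be the probability that this has happened by time $t$. Then $p_1=0$ and
\begin{equation*}
\E\|m_t-z_t\|\le2p_t+\sqrt{d/n},\qquad p_{t+1}\le p_t+\tfrac12K^1_t\,\E\|m_t-z_t\|.
\end{equation*}
Hence $2p_t+\sqrt{d/n}\le e^\Lambda\sqrt{d/n}$. The two mean costs at time $t$ differ by at most $K^2_t(p_t+\E\|m_t-z_t\|)$, and the claim follows.

\textbf{Step 2:} Let the team use an optimal centralized strategy. Regard the last argument of $P_t(\cdot|x,u,z)$ as part of the action. This gives a model with action set $\U\times\mathcal M_n$ and no coupling in the dynamics, in which agent $i$ plays $(u^i_t,m_t)$. Theorem~\ref{thm:track} applies to this model, and its constants do not depend on the action set. Use the weights
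\begin{equation*}
w_t:=2K^2_t+4Ke^\Lambda K^1_t .
\end{equation*}
For each realization, let $\nu$ be the minimizing flow, $\zeta_t$ its state marginal, and $e_t$ its $\ell^1$ distance at time $t$ from the empirical distribution of states and extended actions. Then $\|\zeta_t-m_t\|\le e_t$, and $\nu_t$ gives mass at most $e_t/2$ to actions with $z\ne m_t$.

Let $\gamma_t(u|x):=\sum_z\nu_t(x,u,z)/\zeta_t(x)$, defined arbitrarily when $\zeta_t(x)=0$, and let $z_t$ solve~\eqref{eq:fluid}. Then
\begin{equation*}
\|z_{t+1}-\zeta_{t+1}\|\le\|z_t-\zeta_t\|+K^1_t\sum_{x,u,z}\nu_t(x,u,z)\|z-z_t\|
\le(1+K^1_t)\|z_t-\zeta_t\|+2K^1_te_t .
\end{equation*}
Therefore $\|z_t-\zeta_t\|\le e^\Lambda\big(\|z_1-m_1\|+2\sum_sK^1_se_s\big)$. The $t$-th term of $\hat J(\gamma)$ differs from the realized cost of the team at time $t$ by at most $2K^2_t(\|z_t-\zeta_t\|+e_t)$. Since $\hat V\le\hat J(\gamma)$ for every realization,
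\begin{equation*}
\hat V\le J^\ast+2Ke^\Lambda\sqrt{d/n}+\E\sum_tw_te_t .
\end{equation*}
Theorem~\ref{thm:track} gives the second inequality in~\eqref{eq:two}.
\end{proof}

\begin{remark}\label{rem:det}
Theorem~\ref{thm:ce} fails if $\gamma_t$ is required to be deterministic. Let $\X=\{0,1,2\}$ with state $2$ absorbing, $\U=\{0,1\}$, and $z_1$ uniform on $\{0,1\}$. Action $1$ in state $1$ leads to state $2$. In every other case, an agent in $\{0,1\}$ is redrawn uniformly from $\{0,1\}$. Let $\ell_t=|z(2)-1/4|$, and let $n$ be a multiple of $4$.

Under mean-field sharing, the team waits until $m_t(1)=1/4$ and then plays action $1$ once. Its cost per step tends to zero as $T\to\infty$. For deterministic $\gamma$, one has $\E m_t(2)\in\{0\}\cup[1/2,1]$, so the cost is at least $1/4$ at every step. The example also shows that the flow of Theorem~\ref{thm:track} cannot be obtained by replaying the realized control laws.
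\end{remark}

The rate in Theorem~\ref{thm:ce} is optimal up to the logarithm.

\begin{Proposition}
For $n\ge d$ there is a time-invariant cost-coupled team with $K^2_t=1$ in which, for every $T$, each strategy based only on local histories and shared randomness costs at least $\frac T4\big(\sqrt{(d-1)/(2n)}-2/n\big)$ more than the mean-field sharing optimum.
\end{Proposition}

\begin{proof}
Let all states be i.i.d.\ with the uniform law $z_1$, regardless of the actions. Take $\U=\{-1,1\}^{\X}$ and $\ell_t(x,u,z)=\frac12-\frac14\ip{u}{z-z_1}$. Without sharing, $u^i_t$ is independent of the states of the other agents, so $\E\ip{u^i_t}{m_t-z_1}\le2/n$. With sharing, this expectation can be made equal to $\E\|m_t-z_1\|$. By~\cite{BeKo}, a binomial variable with parameters $n\ge2$ and $p\in[1/n,1-1/n]$ has mean absolute deviation at least $\sqrt{np(1-p)/2}$. Hence $\E\|m_t-z_1\|\ge\sqrt{(d-1)/(2n)}$.
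\end{proof}

Since the bound does not depend on $T$, it passes to infinite horizons. Below, a subscript $T$ indicates the horizon.

\begin{Corollary}
Consider a cost-coupled team on an infinite horizon that satisfies Assumption~\ref{as} with $K^2_t=1$.

(i) For every discount factor $\beta\in(0,1)$ there is a strategy~\eqref{eq:dec}, independent of $n$, whose discounted cost multiplied by $1-\beta$ is within $C_d\log(2n)/\sqrt n$ of the corresponding centralized optimum.

(ii) If $P_t$ and $\ell_t$ do not depend on $t$, then for every $\delta>0$ there is a strategy $\gamma$ of the form~\eqref{eq:dec} such that, for all $n$,
\begin{equation}
\limsup_{T\to\infty}\frac{J_T(\gamma)-J^\ast_T}T\le\delta+\frac{C_d\log(2n)}{\sqrt n}.
\end{equation}
\end{Corollary}

\begin{proof}
(i) Take a minimizer of the discounted version of~\eqref{eq:fluid}, which exists by compactness. Apply~\eqref{eq:two} to the costs $(1-\beta)\beta^{t-1}\ell_t$ and let $T\to\infty$.

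(ii) We use~\cite[Corollary~3.9]{renault}. It states that a deterministic dynamic program has a uniform value if its state space is a precompact metric space, its payoff is uniformly continuous with values in $[0,1]$, and its transition correspondence is nonexpansive. This means that the finite-horizon average values converge, and that for every $\delta>0$ one play is $\delta$-optimal for all long horizons.

Take as state the pair formed by the last state-action distribution and the next state distribution, with the larger of the two $\ell^1$ distances as metric. Applying the same law $\gamma_t$ to two such states does not increase their distance, so the hypotheses hold. Thus some $\gamma$ satisfies $\limsup_T(\hat J_T(\gamma)-\hat V_T)/T\le\delta$, and~\eqref{eq:two} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}
For cost-coupled teams of finite Markov chains with bounded Lipschitz costs, centralized information is worth at most $\mathcal O(\log n/\sqrt n)$ per step. This holds however long the team operates and however slowly the chains mix, provided that the agents may randomize. For coupled dynamics, the horizon enters the loss per step only through the total coupling $\Lambda$. The constant $C_d$ and the dependence on $\Lambda$ have not been optimized. It remains open whether the logarithm can be removed and whether $C_d$ can be taken of order $\sqrt d$.

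\appendices

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
(i) Take the flow with $\nu_a=\mu_a$, and let $Y\in\{-1,1\}^{\X}$ be the sign vector of $m_b-\nu_b$. Then $G(\I)\le w_b\E\|m_b-\nu_b\|=M(g)$, where $g_a=0$ and $g_b=w_b(1+Y)$. Apply Lemma~\ref{lem:tilt} with $e=0$, $B=2w_b$ and $D(Y)\le\alpha+d/n$.

(ii) We may assume $W>0$.

\textbf{Step 1: Nested partitions.} Let $\mathcal V$ be the set of all $V^r$, with the maximum norm over times and states. Put $\delta_i:=2^{1-i}W$ and $\Gamma_t:=2\sum_{s\ge t}w_s$, with $\Gamma_{b+1}=0$. The set
\begin{equation*}
\mathcal T_i:=\big\{t\in[a,b]:\lfloor\Gamma_t/\delta_i\rfloor>\lfloor\Gamma_{t+1}/\delta_i\rfloor\big\}
\end{equation*}
has at most $2^i$ elements. By~\eqref{eq:dp}, any $V,V'\in\mathcal V$ satisfy
\begin{equation*}
\|V_t-V'_t\|_\infty\le\|V_{t'}-V'_{t'}\|_\infty+\Gamma_t-\Gamma_{t'},\qquad t\le t'\le b+1,
\end{equation*}
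where $V_{b+1}=V'_{b+1}=0$. Choosing $t'$ as the first element of $\mathcal T_i\cup\{b+1\}$ with $t'\ge t$ gives
\begin{equation*}
\|V-V'\|_\infty\le\max_{t\in\mathcal T_i}\|V_t-V'_t\|_\infty+\delta_i .
\end{equation*}

Consider a subset of $\mathcal V$ of diameter at most $\delta_i$. Cut the range of each coordinate $V_t(x)$, $t\in\mathcal T_{i+2}$, into four equal parts. This splits the subset into at most $4^{d2^{i+2}}$ parts of diameter at most $2\delta_{i+2}=\delta_{i+1}$. Since $\mathcal V$ has diameter at most $\delta_0$, we obtain nested partitions of $\mathcal V$. The partition of level $i$ has at most $\exp(6d2^i)$ cells, each of diameter at most $\delta_i$. In every cell, fix a representative and a reward that generates it.

\textbf{Step 2: Chaining.} Let $r=r(\omega)$ be optimal and $V:=V^r$. Let $Y_i$ be the cell of level $i$ that contains $V$, and $U^i=V^{r^i}$ its representative. Put $U^{-1}:=0$.

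The function $g:=\delta_{i-1}+U^i-U^{i-1}$ is determined by $Y_i$ and takes values in $[0,2\delta_{i-1}]$. By~\eqref{eq:dp}, $g_t-P_tg_{t+1}\le c^{r^i}_t+2w_t$. Lemma~\ref{lem:tilt} and~\eqref{eq:newtoll} give
\begin{equation*}
M(U^i)-M(U^{i-1})\le\kappa\big(12W+\bar c+M(U^i)\big)+\frac{20\delta_{i-1}}\kappa\Big(\alpha+\frac{6d2^i}n\Big).
\end{equation*}
Let $M^\ast:=\max_{-1\le i\le L}M(U^i)\ge0$. Summing over $i$ and using $(L+1)\kappa\le1/2$ yields $M^\ast\le M^\ast/2+\rho/2$. Thus $M(U^L)\le\rho$. Set $Y:=Y_L$ and $c^Y:=c^{r^L}$. The bound on the mean of $c^Y$ follows from~\eqref{eq:newtoll}.

\textbf{Step 3: The remainder.} The function $R:=V-U^L$ satisfies $\|R\|_\infty\le\delta_L$ and
\begin{equation*}
R_t-P_tR_{t+1}-(r_t-r^L_t)+c^Y_t=c^r_t .
\end{equation*}
Recall that $c^r$ is a toll. On piece $k$, therefore, $R$ is the solution of~\eqref{eq:dp} for the problem $\I_{k,Y}$, with reward $r_t-r^L_t$ before the right endpoint and reward $R$ at that endpoint. This reward respects the weights of $\I_{k,Y}$. Applying~\eqref{eq:dual} to each piece and each value of $Y$ gives
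\begin{equation*}
M(R)-\E\ip{c^r}{\mu}\le\sum_k\E\,G(\I_{k,Y}).
\end{equation*}
Since $G(\I)=M(U^L)+M(R)-\E\ip{c^r}{\mu}$, the proof is complete. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
Build a tree of open real intervals, of depth $d$, whose root is the given interval. Each node of depth less than $d$ is divided into $d+1$ equal open subintervals, and their middle thirds are its children. For a non-root node $N$, let $N^+$ be the subinterval whose middle third is $N$. Take a smooth function $\psi_N$ with $\one_N\le\psi_N\le\one_{N^+}$ and $|\psi_N''|\le C_d$, and put $q_t(N):=\E\,\psi_N(h_t)$.

The martingale property gives $\sum_t\E(h_{t+1}-h_t)^2\le1$. By Taylor's formula,
\begin{equation}\label{eq:bv}
\sum_N\sum_t|q_{t+1}(N)-q_t(N)|\le C_d .
\end{equation}
Since $h_t$ takes at most $d$ values, every non-leaf node has a child with $q_t=0$. All descendants of that child also have $q_t=0$.

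Call a non-root node $N$ with parent $N'$ \emph{light} at time $t$ if $q_t(N)=0$ or $q_t(N)<\PP(h_t\in N')/d$. A light node either contains no value of $h_t$ or misses the most likely value in its parent. Hence, if all non-root nodes on a branch from the root to a leaf are light, then the leaf contains no value of $h_t$.

We maintain such a branch and let $\xi_t$ be the midpoint of its leaf. Initially, take a branch whose non-root nodes have $q=0$. If some nodes of the branch are not light at time $t+1$, let $N$ be the one closest to the root. Replace it by a sibling with $q_{t+1}=0$, and continue from that sibling to any leaf.

The event $\one(h_t>\xi_t)\ne\one(h_{t+1}>\xi_t)$ requires $|h_{t+1}-h_t|$ to be at least half the length of a leaf. By Chebyshev's inequality, the probabilities of these events sum to at most $C_d$.

The event $\one(h_{t+1}>\xi_t)\ne\one(h_{t+1}>\xi_{t+1})$ requires that some node $N$ be replaced and that $h_{t+1}$ lie in its parent. Its probability is at most $d\,q_{t+1}(N)$, because $N$ is not light. The quantity $q(N)$ was zero when $N$ last entered the branch. So $q_{t+1}(N)$ is at most the variation of $q(N)$ during this stay in the branch. Different stays of a node are disjoint in time, and by~\eqref{eq:bv} these probabilities also sum to at most $C_d$. \hfill$\blacksquare$

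\section{Proof of Lemma~\ref{lem:main}}\label{app:main}
Put $\kappa:=n^{-1/2}$, so that $\Psi=\kappa\log(2n)(W+\bar c)+W\alpha/\kappa$ and $\kappa\log(2n)\le2$. By~\eqref{eq:trivial}, we may assume that $W>0$ and that $n$ exceeds a constant depending only on $d$.

We use induction on the width. Width zero means $\PP(A)=0$, and then $G=0$. Suppose that the lemma holds for all problems of width less than $j$, and let $\I$ have width at most $j$. There are only $d$ induction steps, so the final constant depends only on $d$. Step~1 treats a special case, and Steps~2--4 reduce the general case to it.

\textbf{Step 1: Splitting the population.} Suppose that $[a,b]$ has a partition into at most $2n^3$ intervals, each of which is a step or is separable. We show that $G(\I)\le C_d\Psi(\I)$.

Let $N=2^L$ be the least power of two with $N\ge2n^5\Phi_d$. Then $L\le C_d\log(2n)$, and $\kappa\le1/(4L)$ since $n$ is large. To each step $[t,t+1]$ of a separable interval, assign the size
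\begin{equation*}
n^2\cdot(\text{its crossing probability})+Nw_t/W .
\end{equation*}
The sizes sum to at most $2N$. Cut each separable interval from left to right, taking alternately a maximal \emph{run} of total size at most one (possibly empty) and a single step. A run and the following step have total size greater than one. The resulting partition of $[a,b]$ therefore has at most $4N+2n^3\le5N$ pieces.

Apply Lemma~\ref{lem:cut}(ii) to this partition, and note that $\rho\le C_d\Psi$. Write $\bar c_{k,y}$ and $\alpha_{k,y}$ for the mean toll and the defect of $\I_{k,y}$. We claim that
\begin{equation}\label{eq:piece}
\E\,G(\I_{k,Y})\le C_d\,\E\Big[\kappa\log(2n)\Big(\frac WN+\bar c_{k,Y}\Big)+\frac{W\alpha_{k,Y}}{N\kappa}\Big].
\end{equation}
For a single step this is Lemma~\ref{lem:cut}(i), since the endpoint weight is $2W/N$.

If piece $k$ is a run, then $\I_{k,y}$ has total weight at most $4W/N$. Let $F\subset A$ be the event that $\one_{S_t}(x_t)$ is not constant on the run, so that $\PP(F)\le n^{-2}$. Split $A\setminus F$ according to whether the path stays in $S_t$ or in $\X_t\setminus S_t$. Both resulting problems have width less than $j$. By Lemma~\ref{lem:info}(iii), each has defect at most $\alpha_{k,y}+\mathsf h(\PP(F|Y=y))$. Moreover, by concavity,
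\begin{equation*}
\E\,\mathsf h(\PP(F|Y))\le2\sqrt{\PP(F)}\le2\kappa^2 .
\end{equation*}
The gap is subadditive under a partition of $A$, because flows can be added. Apply the induction hypothesis to the two parts of $A\setminus F$, and~\eqref{eq:trivial} to $F$. This proves~\eqref{eq:piece}.

By Lemmas~\ref{lem:info}(ii) and~\ref{lem:cut}(ii),
\begin{equation*}
\sum_k\E\,\alpha_{k,Y}\le\alpha+6dN\kappa^2,\qquad \sum_k\E\,\bar c_{k,Y}\le2W+\bar c+\rho .
\end{equation*}
Summing~\eqref{eq:piece} over at most $5N$ pieces gives $G(\I)\le C_d\Psi(\I)$.

\textbf{Step 2: Choosing where to cut the horizon.} Now let $\I$ be any problem of width at most $j$. By~\eqref{eq:trivial}, we may assume $p:=\PP(A)\ge\kappa$.

Put $s_0:=a$. Let $s_{i+1}$ be the least $t\in(s_i,b]$ such that $[s_i,t]$ is not separable, or $b$ if there is no such $t$. Stop when $b$ is reached. Every interval $[s_i,s_{i+1}]$ is a step, or a separable interval followed by a step. None of them is separable, except possibly the last.

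Fix a deterministic reward $r$ and let $V=V^r$. Apply Lemma~\ref{lem:tilt} with constant $Y$, $g=W-V$ and $e_t=c_t+w_t$. This gives
\begin{equation}\label{eq:tauV}
\tau(V)\le C\Psi .
\end{equation}
Let $\tau_t(V)$ be the $t$-th term of $\tau(V)$. Since $P_tV_{t+1}-V_t\le c_t+w_t$,
\begin{equation}\label{eq:drift}
\ip{(Q_tV_{t+1}-V_t)^+}{\bar m_t}\le w_t+\E\ip{c_t}{\mu_t}+\tau_t(V).
\end{equation}
Without the positive part, the left-hand sides telescope to a number in $[-2W,2W]$. Hence
\begin{equation*}
\sum_t\ip{|Q_tV_{t+1}-V_t|}{\bar m_t}\le C(W+\bar c+\Psi).
\end{equation*}
By Lemma~\ref{lem:mix}, for every interval but the last,
\begin{equation*}
o_{s_i}(V_{s_i})\le\tfrac12o_{s_{i+1}}(V_{s_{i+1}})+2\sum_{s_i\le t<s_{i+1}}\ip{|Q_tV_{t+1}-V_t|}{\bar m_t}.
\end{equation*}
For the last interval, $o_{s_i}(V_{s_i})\le2W$. Therefore,
\begin{equation}\label{eq:spread}
\sum_{i:\,s_i<b}o_{s_i}(V_{s_i})\le C(W+\bar c+\Psi).
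\end{equation}

From now on, let $r=r(\omega)$ be optimal and $V=V^r$. The bounds~\eqref{eq:tauV}--\eqref{eq:spread} hold for each realization of $V$, regarded as a fixed function. Divide the indices $i$ into residue classes modulo $n^3$. Keep the points $s_i\in(a,b)$ of the class with the least mean contribution to~\eqref{eq:spread}. This gives deterministic times $a=t_0<t_1<\cdots<t_q=b$ with
\begin{equation}\label{eq:cuts}
\E\sum_ko^k\le\frac{C(W+\bar c+\Psi)}{n^3}\le\frac{C\Psi}{n^2},
\end{equation}
where $o^k:=o_{t_k}(V_{t_k})$ for $0<k<q$, and $o^0=o^q:=0$. Each \emph{block} $[t_{k-1},t_k]$ satisfies the hypothesis of Step~1.

\textbf{Step 3: A flow on each block.} Give block $k$ the weights $w_t$, except that its right endpoint has weight zero when $k<q$. Let $W_k$, $\bar c_k$ and $\alpha_k$ be its total weight, mean toll and defect. Then $\sum_kW_k=W$, $\sum_k\bar c_k=\bar c$, and $\sum_k\alpha_k\le\alpha$ by Lemma~\ref{lem:info}(ii). Put
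\begin{equation*}
B_k:=W_k+\bar c_k+2^{-k}W,\qquad
\varphi_k(x):=\min\Big\{2W,\ \frac{\kappa B_k}{\bar m_{t_k}(x)}\Big\}\quad(k<q),\qquad\varphi_q:=0,
\end{equation*}
where division by zero gives $+\infty$. The penalty $\varphi_k$ discourages a flow from ending in rarely visited states. Note that $\sum_kB_k\le2W+\bar c$.

On block $k$, define $f_{t_k}:=\varphi_k$ and $f_t:=\min_u(c_t+P_tf_{t+1})$. Then $0\le f\le2W$, and $c'_t:=c_t+P_tf_{t+1}-f_t$ is a toll. Since $\ip{\varphi_k}{\bar m_{t_k}}\le d\kappa B_k$, Lemma~\ref{lem:tilt} on the block, with constant $Y$, $g=f$ and $e=c$, gives
\begin{equation*}
\sigma_k:=\ip{\varphi_k}{\bar m_{t_k}}+|M(f)|\le(2d+1)\kappa B_k+20W\alpha_k/\kappa .
\end{equation*}
Hence $\sum_k\sigma_k\le C_d\Psi$.

Let $\I_k$ be block $k$ with toll $c'$, and let $\hat\nu^k$ attain the minimum in~\eqref{eq:gap} for $\I_k$. With sums taken over the block, define
\begin{equation*}
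Z_k:=\sum_tw_t\|\hat\nu^k_t-\mu_t\|+\ip{c}{\hat\nu^k}+\ip{\varphi_k}{\hat\nu^k_{t_k}}\ge0 .
\end{equation*}
Telescoping along the flow and along the path gives
\begin{align*}
\ip{c'}{\hat\nu^k}+\ip{f_{t_{k-1}}}{m_{t_{k-1}}}&=\ip{c}{\hat\nu^k}+\ip{\varphi_k}{\hat\nu^k_{t_k}},\\
\E\big[\ip{c'}{\mu}+\ip{f_{t_{k-1}}}{m_{t_{k-1}}}\big]&=\bar c_k+\ip{\varphi_k}{\bar m_{t_k}}-M(f)\le\bar c_k+\sigma_k .
\end{align*}
Thus $\I_k$ has mean toll at most $\bar c_k+\sigma_k$, and $\E Z_k\le G(\I_k)+\bar c_k+\sigma_k$. Applying Step~1 to every $\I_k$ yields
\begin{equation}\label{eq:Z}
\sum_k\E Z_k\le\bar c+C_d\Psi .
\end{equation}

Next, truncate these flows. If $Z_k>n^2\kappa B_k$, put $\nu^k:=0$. Otherwise, let $\nu^k$ use the Markov policy of $\hat\nu^k$, starting from the entrywise minimum of $m_{t_{k-1}}$ and $n^2\bar m_{t_{k-1}}$. In both cases $\nu^k\le\hat\nu^k$, and the state marginals $\zeta^k_t$ of $\nu^k$ satisfy
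\begin{equation}\label{eq:dom}
\zeta^k_{t_{k-1}}\le n^2\bar m_{t_{k-1}},\qquad
\zeta^k_{t_k}(x)\le n^2\bar m_{t_k}(x)\quad\text{if }k<q\text{ and }\varphi_k(x)<2W .
\end{equation}
The second bound holds because $\varphi_k(x)\hat\nu^k_{t_k}(x)\le Z_k$.

Let $p_\omega:=\PP(A|\omega)$, and write the mass of $\nu^k$ as $p_\omega-\eta_k$, where $0\le\eta_k\le p_\omega$. Since $m_t(x)\le1$, only states with $\bar m_t(x)<n^{-2}$ are truncated at the start of a block. Markov's inequality then gives
\begin{equation*}
\E\,\eta_k\le\frac{\E Z_k}{n^2\kappa B_k}+\frac d{n^2}.
\end{equation*}
By~\eqref{eq:Z} and $W+\bar c\le C\Psi/\kappa$,
\begin{equation}\label{eq:eta}
\E\sum_k\eta_kB_k\le C_d\,\kappa\Psi .
\end{equation}

\textbf{Step 4: Joining the blocks.} Put $v_k:=\av_{t_k}(V_{t_k})$ for $k<q$, and $v_q:=0$. Let
\begin{equation*}
R_k:=\ip{r-c}{\nu^k}-\ip{\varphi_k}{\zeta^k_{t_k}},
\end{equation*}
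where the reward at the right endpoint is counted only for $k=q$. By~\eqref{eq:dp},
\begin{equation*}
\ip{r-c}{\nu^k}\le\ip{V_{t_{k-1}}}{\zeta^k_{t_{k-1}}}-\one(k<q)\ip{V_{t_k}}{\zeta^k_{t_k}} .
\end{equation*}
Center the two value functions at $v_{k-1}$ and $v_k$. At states with $\varphi_k(x)=2W$, use $v_k-V_{t_k}(x)\le\varphi_k(x)$. Elsewhere, use~\eqref{eq:dom}. The result is
\begin{equation*}
R_k\le(p_\omega-\eta_k)(v_{k-1}-v_k)+n^2(o^{k-1}+o^k)+\one(k=1)\ip{V_a-v_0}{\zeta^1_a}.
\end{equation*}
For $k=1$, the last term is at most $\ip{V_a}{m_a}-p_\omega v_0+2W\eta_1$, and $2W\le4B_1$. Moreover,
\begin{equation*}
v_k-v_{k-1}\le\frac1p\Big(B_k+\sum_{t_{k-1}\le t<t_k}\tau_t(V)\Big).
\end{equation*}
For $k<q$ this follows from~\eqref{eq:drift}, and for $k=q$ from $|v_{q-1}|\le W_q$. Summing over $k$ and using $p\ge\kappa$,
\begin{equation*}
\sum_kR_k\le\ip{V_a}{m_a}+\frac5\kappa\sum_k\eta_kB_k+\frac{p_\omega}p\,\tau(V)+2n^2\sum_ko^k .
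\end{equation*}

On the other hand, $\nu^k\le\hat\nu^k$ and $\|\hat\nu^k_t-\nu^k_t\|=\eta_k$ for all $t$ in the block. Therefore $\ip{r}{\mu}\le\sum_k(R_k+Z_k+\eta_kW_k)$, and
\begin{equation*}
\ip{r-c}{\mu}-\ip{V_a}{m_a}\le\Big(\sum_kZ_k-\ip{c}{\mu}\Big)+\frac6\kappa\sum_k\eta_kB_k+\frac{p_\omega}p\,\tau(V)+2n^2\sum_ko^k .
\end{equation*}
The left-hand side has mean $G(\I)$, because $r$ is optimal. The four terms on the right-hand side have means at most $C_d\Psi$, by~\eqref{eq:Z}, by~\eqref{eq:eta}, by~\eqref{eq:tauV} together with $\E p_\omega=p$, and by~\eqref{eq:cuts}, respectively. This completes the induction. \hfill$\blacksquare$

\end{document}
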